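\documentclass[11pt]{amsart}
\usepackage[top=1.2in, bottom=1.2in, left=1.4in, right=1.4in]{geometry}
\usepackage{amsfonts, amssymb, amsmath}

\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\def \P {\mathbb{P}}
\def \R {\mathbb{R}}
\def \Z {\mathbb{Z}}
\def \e {\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof of the rank inequality]{A short proof of the large deviation inequality for the rank of a random matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof that an $n \times n$ matrix $A$ with independent real entries, whose atoms have mass bounded away from one, satisfies
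\[
 \P(\rank(A) \le n-k) \le \exp(-ckn), \qquad 1 \le k \le n.
\]
The proof combines a parity argument with a row-by-row replacement. It treats all $k$ at once and uses no earlier bound on the singularity probability.
\end{abstract}

\maketitle

\section{Introduction}

The study of singularity of discrete random matrices goes back to Koml\'os \cite{Komlos}, who showed that an $n \times n$ matrix of independent Bernoulli$(1/2)$ variables is invertible with probability tending to one. Kahn, Koml\'os, and Szemer\'edi \cite{KKS} proved that the singularity probability of a random sign matrix decays exponentially, and Tikhomirov \cite{Tikh} identified it as $(1/2+o(1))^n$. For i.i.d.\ subgaussian entries, exponential decay is due to Rudelson and Vershynin \cite{RV}.

A matrix of corank $k$ has $k$ independent linear relations among its rows. If each of them costs a factor $\exp(-cn)$, then corank $k$ should have probability at most $\exp(-ckn)$. For Bernoulli matrices and fixed $k$, Jain, Sah, and Sawhney \cite{JSS} proved this with the sharp constant. Rudelson \cite[Theorem 1.1]{Rud} proved it for i.i.d.\ non-constant subgaussian entries and all $k \le c \sqrt{n}$, using nets, random rounding, and least common denominators of almost orthogonal systems.

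Hunter, Kwan, Sauermann, and Sawhney \cite{HKSS} then found a much shorter argument for sign matrices, which gives the full range $k \le n$. Polavarapu \cite{Pol} extended it to independent entries with a uniform bound on the atoms. These are the simplest proofs known to us. Both treat only $k$ larger than a constant directly. For the remaining $k$ they quote an exponential singularity bound, from \cite{KKS} and from Hunter, Kwan, and Sauermann \cite{HKS} respectively.

We give a simpler proof, covering small $k$ as well, of the theorem in the form stated in \cite{Pol}.

\begin{theorem} \label{thm: rank}
Let $p \in (0,1)$, and let $A$ be an $n \times n$ matrix with independent real entries such that
\begin{equation} \label{eq: atoms}
 \P(a_{i,j}=x) \le 1-p \quad \text{for all } i,j \text{ and all } x \in \R.
\end{equation}
Then for every integer $1 \le k \le n$,
\[
 \P(\rank(A) \le n-k) \le \exp(-ckn),
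\]
where $c>0$ depends only on $p$.
\end{theorem}

\begin{remark}
Every non-constant random variable satisfies \eqref{eq: atoms} for some $p \in (0,1)$. Thus Theorem \ref{thm: rank} contains the main theorem of \cite{Rud}.
\end{remark}

\begin{remark}
Beyond linear algebra and elementary inequalities, the proof uses two textbook facts: the Fourier inversion formula on $\Z^r$, and the fact that a finitely generated torsion-free abelian group is isomorphic to some $\Z^r$.
\end{remark}

\section{Notation and an outline of the proof}

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$ and $t_+=\max(t,0)$. The characteristic function of a random vector $Z$ is $\widehat{Z}(\theta)=\E \exp(\mathrm{i} \langle \theta, Z \rangle)$. With $p$ as in Theorem \ref{thm: rank}, set
\[
 q=\frac{p}{20}, \qquad \gamma=1-q.
\]
A \emph{lazy vector} $\eta \in \Z^n$ has independent coordinates, each equal to $0$ with probability $\gamma$ and to each of $1,-1$ with probability $q/2$. The characteristic function of one coordinate is
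\[
 g(t)=1-q(1-\cos t)>0.
\]

\subsection{Outline of the proof}
As in \cite{KKS, TV, HKSS, Pol}, we compare a row $X$ of $A$ with a sparser random vector $Y$. The underlying Fourier method goes back to Hal\'asz \cite{Hal}. The comparison we need is
\begin{equation} \label{eq: outline}
 \P(X \in V) \le \gamma^{d} \, \P(Y \in V)
\end{equation}
for every subspace $V$ of codimension $d$. An inequality of this form was introduced, for large $d$, in \cite[Proposition 2.1]{HKSS} and generalized in \cite[Proposition 4.1]{Pol}. There it is derived from a sumset estimate for level sets of the characteristic function, which rests on Raikov's inequality, compressions, and the Brunn--Minkowski inequality.

In Section \ref{sec: lazy} we obtain \eqref{eq: outline} for every $d$ by parity. The characteristic function of a Bernoulli vector is dominated by that of $\eta+2\eta'$, where $\eta,\eta'$ are independent lazy vectors. For $\eta+2\eta'$ to lie in $V$, the vector $\eta$ must satisfy at least $d$ independent linear equations modulo $2$. This gives the factor $\gamma^d$. The randomness of $\eta'$ is still unused, and it gives the other factor in \eqref{eq: outline}.

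The passage from one row to the whole matrix is also different. In \cite{HKSS, Pol}, subspaces are divided into thin and thick ones, and about $n/2$ vectors are exchanged at once. This loses a factor $2^{O(n)}$, which only a large $k$ can absorb. In Section \ref{sec: redundant} we replace a single row and follow the expectation of $(\text{corank}-k+1)_+$. Outside a negligible event, corank at least $k$ forces a fixed proportion of the rows to lie in the span of the others. By \eqref{eq: outline}, some replacement then multiplies the expectation by at least $e^{ck}$, up to a negligible error. We can repeat this $cn$ times, and the expectation never exceeds $n$. Hence it was very small at the start, as we conclude in Section \ref{sec: rank}.

The parity argument and this growth estimate are the steps that we have not found in earlier work. The other ingredients are known. Lemma \ref{lem: decomposition} is a case of the Bernoulli decomposition of \cite{AGKW}, and we prove and use it as in \cite[Lemma 2.6 and Proposition 4.1]{Pol}. Estimate \eqref{eq: parity} is Odlyzko's argument \cite{Odl} over $\mathbb{F}_2$. Discarding short linear relations and then averaging over the rows is a standard device, see \cite{RV} and \cite[Lemma 2.1]{FKS}. Replacing one variable at a time is Lindeberg's idea, and as far as we recall, \cite{HKS} also applies a comparison with a lazy vector to one row at a time.

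\section{Preliminary results}

\subsection{Bernoulli decomposition}
The first lemma reduces general entries to two-valued ones.

\begin{lemma} \label{lem: decomposition}
Let $\xi$ be a real random variable with $\P(\xi=x) \le 1-p$ for all $x$. Then $\xi$ is distributed as $u+vb$, where $u,v$ are random variables with $v>0$, and $b \in \{0,1\}$ is independent of $(u,v)$ and has mean in $[p/2,1-p/2]$.
\end{lemma}

\begin{proof}
Let $t$ be the smallest number with $\P(\xi \le t) \ge p/2$. Then $\P(\xi<t) \le p/2$, so $\P(\xi \le t) \le p/2+(1-p)=1-p/2$. Take independent $u,u',b$, where $u$ has the law of $\xi$ given $\xi \le t$, the variable $u'$ has the law of $\xi$ given $\xi>t$, and $\P(b=1)=\P(\xi>t)$. Set $v=u'-u$.
\end{proof}

\subsection{Characteristic functions}
For a random vector $Z$ in $\Z^r$, the probability $\P(Z=x)$ is the average of $e^{-\mathrm{i} \langle \theta,x \rangle} \widehat{Z}(\theta)$ over $\theta \in [0,2\pi]^r$. Hence for any two such vectors,
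\begin{equation} \label{eq: domination}
 |\widehat{Z}| \le \widehat{Z'} \text{ everywhere}
 \quad \Longrightarrow \quad
 \P(Z=x) \le \P(Z'=0) \text{ for all } x \in \Z^r.
\end{equation}
We will combine this with the following bound.

\begin{lemma} \label{lem: cosine}
If $b \in \{0,1\}$ has mean $s \in [p/2,1-p/2]$, then $|\widehat{b}(t)| \le g(t) g(2t)$ for all $t \in \R$.
\end{lemma}

\begin{proof}
Put $y=1-\cos t$. Since $s(1-s) \ge p/4=5q$ and $1-\cos 2t=2y(2-y) \le 4y$,
\[
 |\widehat{b}(t)| = \sqrt{1-2s(1-s)y} \le 1-5qy \le (1-qy)(1-4qy) \le g(t) g(2t). \qedhere
\]
\end{proof}

\section{Lazy vectors} \label{sec: lazy}

In this section we prove \eqref{eq: outline}, beginning with a version for integer matrices.

\begin{lemma}[Parity] \label{lem: parity}
Let $\beta \in \{0,1\}^n$ have independent coordinates with means in $[p/2,1-p/2]$, and let $\eta$ be a lazy vector. Let $W$ be an integer $r \times n$ matrix with $W \Z^n=\Z^r$. Then for all $x \in \Z^r$,
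\[
 \P(W \beta=x) \le \gamma^r \, \P(W \eta=0)
 \quad \text{and} \quad
 \P(W \eta=0) \le \gamma^r.
\]
\end{lemma}

\begin{proof}
The columns $w_1,\ldots,w_n$ of $W$ generate $\Z^r$, so some $r$ of them reduce modulo $2$ to a basis of $\mathbb{F}_2^r$. Condition on the coordinates of $\eta$ that correspond to the other columns. The event $W \eta \in 2 \Z^r$ then prescribes the parities of the remaining $r$ coordinates. Each prescribed parity has probability at most $\max(q,\gamma)=\gamma$, so
\begin{equation} \label{eq: parity}
 \P(W \eta \in 2 \Z^r) \le \gamma^r.
\end{equation}
This implies the second inequality of the lemma.

The characteristic function of $W \eta$ is $G(\theta)=\prod_{j} g(\langle \theta,w_j \rangle)>0$. By \eqref{eq: domination}, $\P(W \eta=y) \le \P(W \eta=0)$ for all $y$. By Lemma \ref{lem: cosine},
\[
 |\widehat{W \beta}(\theta)| \le G(\theta) G(2 \theta).
\]
The right side is the characteristic function of $W \eta+2 W \eta'$, where $\eta'$ is an independent copy of $\eta$. Using \eqref{eq: domination} again, we get
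\begin{align*}
 \P(W \beta=x)
 &\le \P(W \eta+2 W \eta'=0)
 = \sum_{y \in \Z^r} \P(W \eta=-2y) \, \P(W \eta'=y) \\
 &\le \P(W \eta \in 2 \Z^r) \, \P(W \eta=0),
\end{align*}
and \eqref{eq: parity} gives the first inequality.
\end{proof}

Conditioning extends this to general entries and arbitrary real subspaces.

\begin{proposition}[Comparison] \label{prop: comparison}
Let $X \in \R^n$ have independent coordinates whose atoms have mass at most $1-p$. There is a random vector $Y \in \R^n$ such that for every linear subspace $V \subset \R^n$, with $d=n-\dim V$,
\[
 \P(X \in V) \le \gamma^d \, \P(Y \in V)
 \quad \text{and} \quad
 \P(Y \in V) \le \gamma^d.
\]
\end{proposition}

\begin{proof}
Applying Lemma \ref{lem: decomposition} to each coordinate, we may write $X=u+D \beta$. Here $u$ is a random vector, $D$ is a random invertible diagonal matrix, and $\beta$ is as in Lemma \ref{lem: parity} and independent of $(u,D)$. Set $Y=D \eta$, where $\eta$ is an independent lazy vector. It suffices to prove both inequalities for fixed $(u,D)$ and then average.

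Consider the homomorphism $z \mapsto Dz+V$ from $\Z^n$ to $\R^n/V$. Its image is finitely generated and torsion-free, hence isomorphic to some $\Z^r$. As $D$ is invertible, the $r$ generators span $\R^n/V$ over $\R$, so $r \ge d$. We thus obtain an integer $r \times n$ matrix $W$ with $W \Z^n=\Z^r$ such that, for $z \in \Z^n$,
\[
 Wz=0 \iff Dz \in V.
\]
In particular, $Y \in V$ exactly when $W \eta=0$. Moreover, $Wz$ takes the same value on all $z \in \Z^n$ with $u+Dz \in V$. So the event $X \in V$ is contained in an event $W \beta=x$ with $x$ fixed. Both inequalities now follow from Lemma \ref{lem: parity}, since $\gamma^r \le \gamma^d$.
\end{proof}

\section{Redundant rows} \label{sec: redundant}

Let $X_1,\ldots,X_n$ be the rows of $A$. Let $Y_1,\ldots,Y_n$ be the corresponding vectors from Proposition \ref{prop: comparison}, chosen so that all $2n$ vectors are independent. For $S \subset [n]$, let $A_S$ be the matrix obtained from $A$ by replacing $X_i$ with $Y_i$ for all $i \in S$, and put $\kappa_S=n-\rank(A_S)$. Call a row \emph{redundant} if it lies in the span of the other rows, and let $R_S \subset [n]$ be the set of indices of the redundant rows of $A_S$.

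Fix integers $1 \le k \le n$ and $1 \le m \le n/4$, and set
\[
 \e= \left( \frac{en}{m} \right)^{2m} \gamma^{kn/2}.
\]
We first show that corank at least $k$ is rarely caused by a small set of rows.

\begin{lemma} \label{lem: few}
For every $S \subset [n]$, we have $\P(\kappa_S \ge k \text{ and } |R_S| \le 2m) \le \e$.
\end{lemma}

\begin{proof}
Suppose that the event occurs, and take $T \supset R_S$ with $|T|=2m$. The linear relations among the rows form a space of dimension $\kappa_S \ge k$, and each relation involves only redundant rows. So the rows indexed by $T$ have rank at most $2m-k$. Hence there is a set $K \subset T$ of size $k$ whose rows all lie in the span of the rows indexed by $T \setminus K$.

Fix $T$ and $K$, and condition on the rows indexed by $T \setminus K$. Their span has codimension at least $n/2$. By Proposition \ref{prop: comparison}, each of the $k$ independent rows indexed by $K$, whether replaced or not, lies in this span with probability at most $\gamma^{n/2}$. Finally, there are at most $\binom{n}{2m} 2^{2m} \le (en/m)^{2m}$ pairs $(T,K)$.
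\end{proof}

To measure the effect of a replacement, define
\[
 \phi(d)=(d-k+1)_+, \qquad f(S)=\E \phi(\kappa_S)-n \e.
\]

\begin{proposition}[Replacement] \label{prop: replacement}
If $|S|<m$, then there is $i \in [n] \setminus S$ such that
\[
 f(S \cup \{i\}) \ge \left(1+\frac{qm}{n} \gamma^{-k} \right) f(S).
\]
\end{proposition}

\begin{proof}
Fix $i \notin S$. Let $V$ be the span of the rows of $A_S$ other than the $i$-th, and let $d=n-\dim V$. Then $V$ is independent of $(X_i,Y_i)$, and
\[
 \kappa_S=d-1+\one_{\{X_i \in V\}}, \qquad
 \kappa_{S \cup \{i\}}=d-1+\one_{\{Y_i \in V\}}.
\]
Since $\phi(d)-\phi(d-1)=\one_{\{d \ge k\}}$, Proposition \ref{prop: comparison}, applied conditionally on the other rows, gives
\begin{align*}
 f(S \cup \{i\})-f(S)
 &= \E \left[ \one_{\{d \ge k\}} \left( \one_{\{Y_i \in V\}}-\one_{\{X_i \in V\}} \right) \right] \\
 &\ge \E \left[ \one_{\{d \ge k\}} (\gamma^{-d}-1) \one_{\{X_i \in V\}} \right].
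\end{align*}
For $d \ge k$ we have $\gamma^{-d}-1=q \sum_{j=1}^d \gamma^{-j} \ge q \gamma^{-k} \phi(d)$, by keeping the terms with $j \ge k$. Also, $X_i \in V$ means that $i \in R_S$, and in that case $d=\kappa_S$. Therefore
\begin{equation} \label{eq: increment}
 f(S \cup \{i\})-f(S) \ge q \gamma^{-k} \E \left[ \phi(\kappa_S) \one_{\{i \in R_S\}} \right] \ge 0.
\end{equation}

If $|R_S|>2m$, then $|R_S \setminus S| \ge m$. Moreover, $\phi(\kappa_S) \le n \one_{\{\kappa_S \ge k\}}$. Summing \eqref{eq: increment} over $i \notin S$ and using Lemma \ref{lem: few}, we obtain
\[
 \sum_{i \notin S} \big( f(S \cup \{i\})-f(S) \big)
 \ge q \gamma^{-k} m \E \left[ \phi(\kappa_S) \one_{\{|R_S|>2m\}} \right]
 \ge q \gamma^{-k} m f(S).
\]
The sum has at most $n$ terms, all non-negative, so the largest is at least $q \gamma^{-k} (m/n) f(S)$.
\end{proof}

\section{Rank of a random matrix} \label{sec: rank}

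It remains to iterate the replacement and to choose $m$.

\begin{proof}[Proof of Theorem \ref{thm: rank}]
Choose $\delta=\delta(p) \in (0,1/4]$ with $2 \delta \log(e/\delta) \le q/4$. Suppose first that $n \ge 1/\delta$, and let $m=\lfloor \delta n \rfloor \ge \delta n/2$. Since $t \log(e/t)$ increases on $(0,1]$ and $\gamma \le e^{-q}$,
\[
 \e \le \exp(qn/4-qkn/2) \le \exp(-qkn/4).
\]

Apply Proposition \ref{prop: replacement} $m$ times, starting from the empty set. This produces a set $S$ with
\[
 n \ge f(S) \ge (1+\alpha \gamma^{-k})^m f(\varnothing), \qquad \text{where } \alpha=\frac{qm}{n} \in (0,1).
\]
By concavity, $t^{\alpha} \le 1-\alpha+\alpha t$ for $t>0$. Hence $1+\alpha \gamma^{-k} \ge \gamma^{-\alpha k} \ge e^{q \alpha k}$, and so $f(\varnothing) \le n \exp(-q \alpha km)$. As $A_{\varnothing}=A$ and $\phi(d) \ge \one_{\{d \ge k\}}$,
\[
 \P(\rank(A) \le n-k) \le f(\varnothing)+n \e
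 \le n \exp \left(-\frac{q^2 \delta^2}{4} kn \right)+n \exp \left(-\frac{q}{4} kn \right).
\]
There is $n_0=n_0(p) \ge 1/\delta$ such that the right side is at most $\exp(-q^2 \delta^2 kn/8)$ for all $n \ge n_0$ and all $k \ge 1$.

Now let $n<n_0$. By Proposition \ref{prop: comparison}, each row of $A$ avoids the span of the preceding rows with conditional probability at least $1-\gamma=q$. So $A$ is singular with probability at most $1-q^n \le \exp(-q^{n_0})$. Since $kn \le n_0^2$ in this case, the theorem holds for all $n$ with
\[
 c=\min \left( \frac{q^2 \delta^2}{8}, \ \frac{q^{n_0}}{n_0^2} \right). \qedhere
\]
\end{proof}

\end{document}
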